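# Private Release of Edit Distance Requires Linear Error at Every Constant Privacy Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a private string $A$ of length $n$, we would like to publish one differentially private (DP) data structure from which anyone can estimate the distance between $A$ and a query $B$. For Hamming distance, every constant privacy budget allows additive error $o(n)$. We prove that for edit distance no constant budget does. Our bounds apply to every non-interactive $(\epsilon,\delta)$-DP release, regardless of time and space, where neighboring strings differ in one symbol. Let $\Lambda=e^{C(1+\epsilon)}$ for a large absolute constant $C$.

- For binary strings at edit distance at most $k$, additive error $k/\Lambda$ is impossible whenever $\Lambda\le k\le n$ and $\delta\le 1/(\Lambda k)$. In particular, edit distance has no private approximation scheme in this model.
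- For longest common subsequence over an alphabet $\Sigma$ with $\Lambda\le|\Sigma|\le n$, an approximation factor $|\Sigma|^{c}$ with additive error $n/|\Sigma|^2$ is impossible whenever $\delta\le1/(n|\Sigma|^2)$. Here $c>0$ is an absolute constant.

Both results come from planting an almost perfect alignment, over an alphabet whose size does not depend on $n$, that no private release can detect.

## 1 Introduction

Comparing a query with a stored string is a basic operation in database search and computational biology, where the stored string is often sensitive. Hu, Liu, Liu, Song and Zhang [HLL+24] studied this task in the *function release model* [HRW13]. A curator holding $A\in\{0,1\}^n$ publishes a DP data structure before seeing any query. A client then uses it to estimate the distance from $A$ to any $B$ within distance $k$.

For edit distance, [HLL+24] give an $\epsilon$-DP data structure with stated error $\widetilde O(k/e^{\epsilon/(\log k\log n)})$, and they ask for better utility. At constant $\epsilon$ this bound is no better than the trivial error $k$.

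There are two reasons to hope for much more. For Hamming distance, debiased randomized response has error $O_\epsilon(\sqrt n)$. Without privacy, edit distance can be estimated to within $o(n)$ after discarding almost all of the dynamic programming table [MR26]. This leads to the following question:

> *Can a release with a constant privacy budget estimate edit distance with error $o(k)$?*

We show that it cannot, however large the constant is. We write $D_{\rm edit}$ for edit distance and $\mathrm{LCS}$ for the length of a longest common subsequence.

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Let $\epsilon\ge0$, $\Lambda=e^{C(1+\epsilon)}$, $\Lambda\le k\le n$ and $\delta\le1/(\Lambda k)$. No $(\epsilon,\delta)$-DP data structure can guarantee, for all $A,B\in\{0,1\}^n$ with $D_{\rm edit}(A,B)\le k$, that with probability at least $2/3$ its estimate $\widetilde z$ satisfies*
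$$|\widetilde z-D_{\rm edit}(A,B)|\le k/\Lambda .$$

**Theorem 1.2.** *There are absolute constants $C,c>0$ with the following property. Let $\epsilon\ge 0$, $e^{C(1+\epsilon)}\le|\Sigma|\le n$ and $\delta\le1/(n|\Sigma|^2)$. No $(\epsilon,\delta)$-DP data structure can guarantee, for all $A,B\in\Sigma^n$, that with probability at least $2/3$ its estimate satisfies*
$$\frac{\mathrm{LCS}(A,B)}{|\Sigma|^{c}}-\frac n{|\Sigma|^2}\ \le\ \widetilde z\ \le\ \mathrm{LCS}(A,B)+\frac n{|\Sigma|^2}.$$

We add a few remarks. Both theorems require accuracy only for one query at a time. Taking $k=n$ in Theorem 1.1 shows that for fixed $\epsilon$ and $\delta=o(1/n)$, a factor $1+1/(2\Lambda)$ is impossible even with additive error $o(n)$. The constants are very large, and we do not optimize them.

The form of both bounds is correct.

- Randomized response has edit distance error at most $3n/(1+e^\epsilon)$ with probability $2/3$. So for $k=n$, the optimal error under pure DP is $n/e^{\Theta(\epsilon)}$ for all $\epsilon$ from $2$ up to a small constant times $\log n$.
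- Noisy symbol counts approximate LCS within a factor $|\Sigma|$, with additive error independent of $n$.

The main difficulty is to lose no factor that grows with $n$. A standard route to privacy lower bounds adds up independent gadgets that each leak only $n^{-\Omega(1)}$, as in [CGKM21]. Such gadgets have growing length, which dilutes the gap. Gadgets of constant length keep the gap, but randomized response estimates their sum to within $O(\sqrt n)$. We use gadgets of constant length and hide *which gadgets are aligned with which*, at every scale.

## 2 Related Work

**Differential Privacy.** Differential privacy was introduced in [DMNS06]. McGregor et al. [MMP+10] observed that a uniform input conditioned on a private transcript is a strong Santha–Vazirani source. Our *smooth* functions express the same property. In the two-party model, they proved a $\widetilde\Omega(\sqrt n)$ error bound for Hamming distance and a linear bound for a specially constructed function. Chen et al. [CGKM21] obtained $\Omega(n/\log n)$ under approximate DP for a sum of inner products. Private sketches for Euclidean distance, and hence Hamming distance, appear in [KKMM13, Sta21]. Steiner [Ste23] studies private pattern matching when the curator knows the pattern. We know of no published linear lower bound for releasing edit distance.

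**Edit Distance and Planted Alignments.** Without privacy, edit distance has approximation schemes in subquadratic time [MR26] and, according to a recent preprint, in almost-linear time [Ope26]. Recursive random shifts were used for query lower bounds by Andoni, Krauthgamer and Onak [AKO10]. Our shifts play a role similar to the unpredictable paths of [BPP98]. Cancelling low-order bias by mixing in a correcting distribution goes back at least to [AGM03]. The new ingredients here are a correction that can cancel terms of large norm, and an invariant that survives arbitrarily many scales.

## 3 Preliminary

We write $[n]=\{1,\dots,n\}$, $f_+=\max(f,0)$ and $f_-=\max(-f,0)$. Norms of functions are taken with respect to probability measures. We write $G\succeq G'$ if $G-G'$ is positive semidefinite.

### 3.1 Concentration Bounds

Besides the inequalities of Markov and Hoeffding, we need one moment bound. For $p\ge2$ and $\mathbb E[Y\mid X]=0$, we have $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$ [Rio09, RX16]. Applying this to one variable at a time gives the following.

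**Lemma 3.1.** *Let $\xi_0,\dots,\xi_m$ be independent. For $S\subseteq[m]$, let $h_S$ depend on $\xi_0$ and $(\xi_i)_{i\in S}$, and have mean zero in each $\xi_i$ with $i\in S$. Then for $p\ge 2$,*
$$\Big\|\sum_Sh_S\Big\|_p^2\le\sum_Sp^{|S|}\|h_S\|_p^2.$$

### 3.2 Differential Privacy

Two strings of equal length are *neighbors* if they differ in one position.

**Definition 3.2.** An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-DP* if $\Pr[\mathcal A(A)\in S]\le e^\epsilon\Pr[\mathcal A(A')\in S]+\delta$ for all neighbors $A,A'$ and events $S$. An *$(\epsilon,\delta)$-DP data structure* answers a query $B$ using only $B$ and the output of such an algorithm.

**Definition 3.3.** A function $\phi:\Gamma^N\to[0,\infty)$ is *$\lambda$-smooth* if $\phi(a)\le e^\lambda\phi(a')$ for all neighbors $a,a'$.

**Lemma 3.4.** *Let $\mathcal A$ be $(\lambda,\delta)$-DP on $\Gamma^N$ with finitely many outputs, and let $f_o(a)=\Pr[\mathcal A(a)=o]$. There are $\lambda$-smooth functions $\phi_o$ such that, under the uniform measure, $\mathbb E\phi_o=\mathbb Ef_o$ and $\sum_o\|f_o-\phi_o\|_1\le N|\Gamma|^2\delta$.*

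For $\delta=0$ we can take $\phi_o=f_o$. The general case is in Appendix C.

## 4 Hiding an Alignment

Let $a\in\Gamma^N$, and let $b=(b_1,\dots,b_{N'})$ be a list of subsets of $\Gamma$ with $N'\ge N$. The *defect* $\mathrm{def}(a,b)$ is the minimum, over strictly increasing $\pi:[N]\to[N']$, of the fraction of $i$ with $a_i\notin b_{\pi(i)}$.

Fix an integer $d_0\ge d_*$, where $d_*$ is a sufficiently large absolute constant, and set
$$\sigma=10^{-4},\qquad p=10^7,\qquad|\Gamma|=2^{100d_0},\qquad\rho=2^{-\lfloor\sigma d_0/4\rfloor}.$$

**Theorem 4.1.** *For every $N_0\ge1$ there are integers $N\in[N_0/2,N_0]$ and $N'\in[N,1.1N]$, a randomized map from $a\in\Gamma^N$ to lists $b$ of $N'$ subsets of $\Gamma$, and a distribution $\nu$ on such lists, with the following guarantees:*

- *In every list, $N$ of the sets have size $\rho|\Gamma|$ and the others are empty.*
- *If $a$ is uniform, then $\mathbb E[\mathrm{def}(a,b)]\le10^{-4}$.*
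- *If $a$ has any $d_0$-smooth distribution, then the law of $b$ is within $\ell_1$ distance $0.01$ of $\nu$.*

The idea is as follows. We start from one symbol and a random set containing it. We expand the dependence between $a$ and $b$ into terms of different degrees, where a higher degree leaks less. Random shifts spread each low-degree term over many pairs of positions. Once spread, the term can be cancelled by a correction that is used with small probability. This doubles the minimum degree, and we repeat.

We first define the expansions and state the operations they support. We then analyze one phase and iterate it. Throughout, $d\ge d_0$ is an integer and $D=2^d$. We freely use inequalities that hold for all large $d$.

### 4.1 Atoms and Expansions

A *window* consists of $\Omega=\Gamma^w$, with the uniform measure, and a finite probability space $(\mathcal B,\nu)$. We call $w$ its length and put $W=2\ln|\Omega|$. Degree $d$ is only used on windows with $w\le2^{d/2}$, so that $W\le D$ and $w|\Gamma|\le e^{100d}$.

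In expectations over a window, $a,a'\in\Omega$ and $b\in\mathcal B$ are independent. A *kernel* is a symmetric function on $\Omega^2$. A function $\Delta$ on $\Omega\times\mathcal B$ has the Gram kernel
$$K_\Delta(a,a')=\mathbb E_b[\Delta(a,b)\Delta(a',b)].$$

Let $0\le\theta\le\sigma/2$. For nonnegative kernels, write $g\sqsubseteq_\theta u$ if
$$\mathbb E_a[\phi(a)g(a,a')]\le\mathbb E_a[\phi(a)u(a,a')]\quad\text{for all $a'$ and all $(d_0+\theta)$-smooth $\phi$.}$$
Fixing coordinates preserves smoothness. Hence this relation is preserved by sums, by adding unused coordinates, and by products on disjoint coordinates. Also define
$$\tau(u)=\max_{a'}\mathbb E_a\big[e^{Wu(a,a')}-1\big].$$
The functional $\tau$ is convex and $\tau(0)=0$. If $\tau(u)\le1$, then $e^{Wu}\le1+|\Omega|$, so $u\le1$.

**Definition 4.2 (Piece).** Let $h\in[1/D,D]$ be a power of two. A kernel $g$ is a *$(d,\theta)$-piece of height $h$* if $0\le g\le h$ and $g\sqsubseteq_\theta u$ for some $u$ with $\tau(u)\le D^{-10}h^{-3}$.

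**Definition 4.3 (Atom).** Let $X\subseteq\Omega$. A function $\Delta$ is a *$(d,\theta,X)$-atom* if $\mathbb E_b\Delta=0$, $\|\Delta\|_p\le D^\sigma$, and there is a *witness* kernel $G\succeq K_\Delta$ such that:

1. $\|G\|_2\le D^{-30}$, and $G(a,a)\le D$ for $a\in X$;
2. on $X\times X$, $|G|$ is at most a convex combination of $(d,\theta)$-pieces.

We call $d$ its *degree*. The atom is *centered* if also $\mathbb E_a\Delta=0$ and $\mathbb E_aG=0$.

**Definition 4.4 (Expansion).** A *$(d,\theta,X)$-expansion of cost $y$* is a finite sum $\sum_ic_i\Delta_i$, where $c_i\ge0$, each $\Delta_i$ is a $(d_i,\theta,X)$-atom with $d_i\ge d$, and $\sum_ic_i2^{\theta d_i}\le y$. It is centered if its atoms are.

Pieces of one height form a convex set. So do atoms of one degree, by averaging witnesses. We may therefore assume one piece per height and one atom per degree. An expansion remains valid when $X$ shrinks. Lowering $\theta$ by $\eta$ also keeps it valid, and multiplies its cost by $2^{-\eta d}$.

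**Lemma 4.5.** *If $H$ has a $(d,\theta,X)$-expansion of cost $y$, then $\|\mathbb E_a[\phi\mathbf 1_XH]\|_2\le y\,\mathbb E\phi$ for every $d_0$-smooth $\phi$.*

*Proof.* Assume $\mathbb E\phi=1$. For one atom, the squared norm is at most $\mathbb E[\phi(a)\phi(a')\mathbf 1_{X\times X}|G|]$. This is at most $1$, because every piece satisfies $g\sqsubseteq_\theta u\le1$. Now apply the triangle inequality. ∎

### 4.2 Operations on Expansions

The next three lemmas are proved in Appendix A.

**Lemma 4.6 (Small functions).** *Suppose $\mathbb E_b\Delta=0$.*

1. *If $\|\Delta\|_p\le D^\sigma$ and $\|\Delta\|_2^2\le D^{-30}$, then $\Delta$ is a $(d,\theta,X)$-atom for $X=\{a:K_\Delta(a,a)\le1/D\}$.*
2. *If $\|\Delta\|_p\le4D^{2\sigma}$ and $\|\Delta\|_2\le D^{-200}$, then $\Delta$ has a $(2d,\theta,X)$-expansion of cost $D^{-\sigma}$, for some $X$ with $\Pr[a\notin X]\le D^{-2}$.*

*Both are centered if $\mathbb E_a\Delta=0$.*

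A *multiplier on $X$* is a function $\Theta$ with $\|\Theta\|_p\le1$ and $K_\Theta(a,a)\le1$ for $a\in X$.

**Lemma 4.7 (Products).** *In a window of length $w$, consider a product of functions on disjoint independent subwindows. Suppose $t\ge1$ of the factors have $(d_r,\theta,X_r)$-expansions of costs $y_r$, and the others are multipliers on their own sets $X_r$. Let $w_1$ be the length of the first of those $t$ subwindows.*

*Then the product has a $(\sum_{r\le t}d_r,\theta,X)$-expansion of cost $\sqrt{w/w_1}\prod_{r\le t}y_r$, where $X$ requires every subwindow to lie in its set. It is centered if all factors have centered expansions.*

For an $L\times L'$ matrix $P$, define the *spread* of $H$ on $\Omega^L\times\mathcal B^{L'}$ by
$$H_P(\mathbf a,\mathbf b)=\sum_{i,j}P_{ij}H(a_i,b_j).$$
The next lemma is the key estimate. For $L=L'$ and entries of size $1/L$, the triangle inequality would lose a power of $L$, which may be exponential in $d$. The lemma loses only $d^4$.

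**Lemma 4.8 (Spreading).** *Let $H$ have a centered $(d,\theta,X)$-expansion of cost $y$, and suppose $\theta\ge6/d$ and $L_0w\le2^{d/2}$. There is a family of* good *tuples over $X$, of length at most $L_0$ and closed under taking subtuples, such that:*

1. *A uniform $L_0$-tuple lies in $X^{L_0}$ without being good with probability at most $D^{-2}$.*
2. *Let $\sqrt{L_0}\le L\le L_0$, and let $X'$ be the set of good $L$-tuples. For every $L\times L'$ matrix $P$, the spread $H_P$ has a centered $(d,\theta-6/d,X')$-expansion with the same degrees and cost $d^4\sqrt{LL'}\max_{i,j}|P_{ij}|\cdot y$.*

### 4.3 One Phase

A *scheme* consists of a window of length $w$, a function $F\ge0$ with $\mathbb E_bF=1$, and a rule for reading each $b\in\mathcal B$ as a list of $w'$ sets. Of these sets, $w$ have size $\rho|\Gamma|$ and the rest are empty. On input $a$, the scheme outputs $b$ with probability $F(a,b)\nu(b)$. Its *stretch* is $w'/w$, and its *defect* is $\mathbb E[F\cdot\mathrm{def}]$.

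The phase at degree $d$ uses the parameters
$$x=2^{-d^{3/4}},\quad R=2^{d^{2/3}},\quad\ell=\lfloor\sqrt d/2\rfloor,\quad q=2^\ell,\quad M=q^\ell,\quad T=4D^{3\sigma}.$$
They satisfy $D^{1/5}\le M\le D^{1/4}$, $RT\le M^{0.002}$, $q\le R$ and $R^{5}x\le1$.

A scheme is *$(d,\theta)$-ready* if $w\le2^{d/4}$ and $F-1$ has a centered $(d,\theta,\Omega)$-expansion of cost $x$.

**Lemma 4.9.** *Let $2d^{-1/4}\le\theta\le\sigma/2$. A $(d,\theta)$-ready scheme of length $w$ yields:*

- *for each $0\le i\le\ell$, a scheme $F_i$ of length $wq^i$ such that $F_i-1$ has a $(d,0,X_i)$-expansion of cost $Rx$, with $\Pr[a\notin X_i]\le1/D$;*
- *a $(2d,\theta-2d^{-1/4})$-ready scheme of length $wM$.*

*In each case the stretch grows by a factor of at most $e^{\ell/d}$, and the defect grows by at most $(\ell+5)/d$.*

The proof uses the following correction, which we construct in Appendix B.

**Lemma 4.10 (Correction).** *Let $w\le2^{d/4}$ and $\theta\ge6/d$. Suppose $|H|\le T$ and $H$ has a centered $(d,\theta,X_0)$-expansion of cost $2x$, with $\Pr[a\notin X_0]\le D^{-2}$. Let $P$ be an $M\times M$ matrix with entries in $[0,R/M]$. Then there are a set $Y\subseteq\Omega^M$ of measure at least $1-d^{-2}$ and a function*
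$$Q=1-H_P+S+J$$
*such that $\|S\|_p\le M^{-1/4}$, $\|\mathbf 1_YQ_-\|_p\le e^{-M^{0.01}}$, and $J$ has a $(2d,\theta-6/d,Y)$-expansion of cost $100R^2x$.*

*Proof of Lemma 4.9.* We divide the proof into four parts.

**Part I: Truncation.** Let $U$ be the sum of the terms of $F-1$ of degree below $2d$. Then $\|U\|_p\le D^{2\sigma}$. Obtain $U'$ from $U\mathbf 1[|U|>D^{3\sigma}]$ by centering in $a$ and in $b$. We have
$$\|U'\|_p\le4D^{2\sigma},\qquad\|U'\|_2^2\le D^{2\sigma p-3\sigma(p-2)}\le D^{-400}.$$
Put $H=U-U'$, so that $|H|\le T$, and write $F=1+H+J_0$. By Lemma 4.6, $H$ and $J_0$ have centered expansions of cost $2x$ on a set $X_0$ with $\Pr[a\notin X_0]\le D^{-2}$. Their degrees are at least $d$ and $2d$, respectively.

**Part II: Random shifts.** Let $m=\lceil q/d\rceil$ and $F_0=F$. On $q$ copies of the previous window, define
$$F_{i+1}(\mathbf a,\mathbf b)=\frac1m\sum_{s=0}^{m-1}\prod_{r=1}^qF_i(a_r,b_{r+s}),$$
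with indices modulo $q$. We read $\mathbf b$ as its $q$ lists followed by $m-1$ equally long lists of empty sets. This multiplies the stretch by at most $1+1/d$.

Given $s$, align $a_r$ with list number $r+s$, without reducing modulo $q$. At most a $1/d$ fraction of the blocks land in the padding. So the defect grows by at most $1/d$.

Now expand the product in powers of $F_i-1$. The first-order part is a spread of $F_i-1$ by a circulant matrix with entries in $\{0,1/m\}$. All other terms have at least two factors, and hence degree at least $2d$. Inductively,
$$F_i=1+H_{P_i}+J_i,$$
where $P_i$ is the $i$-th Kronecker power of that matrix. The last two terms have centered expansions with parameter $\theta-6i/d$ on a set $X_i$, and $J_i$ has degrees at least $2d$.

Let $y_i$ be the sum of their costs. As long as $q^3y_i\le1$, Lemma 4.8 with $L_0=q$ and Lemma 4.7 give
$$y_{i+1}\le d^5y_i+\sqrt q\sum_{t\ge2}\binom qty_i^t\le2d^5y_i.$$
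Thus $y_i\le4x(2d^5)^\ell\le Rx$ throughout. The measure $\beta_i$ of the complement of $X_i$ satisfies $\beta_{i+1}\le q\beta_i+2D^{-2}$, so $\beta_i\le1/D$. This proves the first item.

**Part III: Cancellation.** The entries of $(d-3)P_\ell$ are at most $d^{\ell+1}/M\le R/M$. Apply Lemma 4.10 to this matrix, and set
$$F^\circ=\frac{(d-3)F_\ell+Q+(1-S)+1}{d}=1+\frac{(d-3)J_\ell+J}{d}.$$
All degrees below $2d$ have cancelled. To restore positivity, let
$$Z=\frac1d\mathbf 1_Y\big(Q_-+(1-S)_-\big),\qquad z(a)=\mathbb E_bZ.$$
Since $(1-S)_-\le\min(|S|,|S|^{p/2})$, we have $\|Z\|_p\le1$ and $\|Z\|_2\le D^{-200}$. Hence Lemma 4.6(2) applies to $Z-z$.

Let $X$ be the intersection of the resulting set with $X_\ell$, $Y$ and $\{z\le1/d\}$. Then $\Pr[a\notin X]\le1/d$. Put
$$c(a)=\frac{\mathbf 1_X(a)}{1+z(a)},\qquad F^*=1+c\cdot(F^\circ-1+Z-z).$$
We have $\mathbb E_bF^*=1$. Outside $X$ we have $F^*=1$, and on $X$,
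$$F^*=\frac{F^\circ+Z}{1+z}\ge\frac{(d-3)F_\ell+1}{d+1}.$$
Thus $F^*\ge1/(2d)$ everywhere, and the defect of $F^*$ exceeds that of $F_\ell$ by at most $5/d$. Moreover, $F^\circ-1+Z-z$ has a $(2d,\theta-6\ell/d,X)$-expansion of cost $102R^2x$.

**Part IV: Recentering.** Let $\bar F=\mathbb E_aF^*$. Replace $\nu$ by $\bar F\nu$ and $F^*$ by $F'=F^*/\bar F$. This leaves the randomized map unchanged. We obtain $F'-1$ from the last expansion by replacing each atom $\Delta$ with
$$\Delta'=\big(c\Delta-\mathbb E_a[c\Delta]\big)/\bar F.$$

We claim that $\Delta'/(4d)$ is a centered atom of the same degree $d'$, on the entire new window. Let $G$ witness $\Delta$, let $D'=2^{d'}$, and let $\widetilde G$ be $c(a)c(a')G(a,a')$ centered in both variables. Under the new measure,
$$\|\Delta'\|_p\le4dD'^{\sigma}\qquad\text{and}\qquad K_{\Delta'}\preceq2d\,\widetilde G.$$
Centering does not increase the $L_2$ norm. By inequality (A.1) in Appendix A, it changes each entry by at most $3D'^{-14}$, and this constant is a piece by (A.2). As $c$ vanishes outside $X$, the kernel $\widetilde G/2$ is a witness for the claim.

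The resulting cost is $408dR^2x\le1$. Lowering the parameter by a further $(2d)^{-1/4}$ brings it to $2^{-(2d)^{3/4}}$. Finally, $wM\le2^{d/2}$ and $6\ell/d+(2d)^{-1/4}\le2d^{-1/4}$. This proves the second item. ∎

### 4.4 Proof of Theorem 4.1

**The first scheme.** Take $w=1$ and $d=d_0$. Let $\nu$ be uniform on the sets of size $\rho|\Gamma|$, and let $F=\mathbf 1[a\in b]/\rho$. This scheme has stretch $1$ and defect $0$.

The function $\Delta=D^{3\sigma/4}(F-1)$ has mean zero in each variable, and $|\Delta|\le D^\sigma$. The diagonal entries of $K_\Delta$ equal some $v\le D^{2\sigma}$, and the others equal $-v/(|\Gamma|-1)$. Hence $\|K_\Delta\|_2\le D^{-30}$.

A $(d_0+\sigma/2)$-smooth function on $\Gamma$ is at most $e^{d_0+1}$ times its mean. Therefore $|K_\Delta|\sqsubseteq_{\sigma/2}D^{-90}$, and $|K_\Delta|$ is a piece of height $D$. So $\Delta$ is a centered atom, and $F-1$ has cost $D^{-\sigma/4}\le x$. The scheme is $(d_0,\sigma/2)$-ready.

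**Iteration.** Apply Lemma 4.9 for $d=d_0,2d_0,4d_0,\dots$. The total decrease in $\theta$ is $O(d_0^{-1/4})\le\sigma/4$, so the process continues forever. Every scheme it produces has stretch $1+O(d_0^{-1/2})$ and defect $O(d_0^{-1/2})$.

**Arbitrary lengths.** Choose a phase and $i<\ell$ with $wq^i\le N_0<wq^{i+1}$. Replace $F_i$ by $1+\mathbf 1_{X_i}(F_i-1)$, which adds at most $1/D$ to the defect. Concatenate $\lfloor N_0/(wq^i)\rfloor<q$ independent copies of this scheme. The first two guarantees follow.

For the third, replace the outputs of the copies, one at a time, by independent samples from their reference measure. Conditioned on the other input blocks, the current block has a $d_0$-smooth distribution. By Lemma 4.5, each replacement moves the output law by at most $Rx$ in $\ell_1$. The total is at most $qRx\le0.01$. ∎

## 5 Lower Bounds for Private Data Structures

Put $\gamma=|\Gamma|$ and identify $\Gamma$ with $[\gamma]$. We compare two experiments, both with uniform $a\in\Gamma^N$. In the *planted* experiment, $b$ is produced from $a$ by Theorem 4.1. In the *null* experiment, $b\sim\nu$ is independent of $a$.

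### 5.1 Indistinguishability

**Lemma 5.1.** *Let $\mathcal A$ be $(d_0,\delta')$-DP on $\Gamma^N$, with $N\gamma^2\delta'\le0.01$. For any test that sees $(\mathcal A(a),b)$, the acceptance probabilities in the two experiments differ by at most $0.03$.*

*Proof.* Replace the release by the table of the test's decisions for all $b$. This is post-processing, and it has finitely many outputs. Let $F$ be the density of the planted map with respect to $\nu$. By Lemma 3.4 and Theorem 4.1,
$$\sum_o\|\mathbb E_a[f_o(F-1)]\|_1\le\sum_o\big(0.01\,\mathbb E\phi_o+2\|f_o-\phi_o\|_1\big)\le0.03.\qquad∎$$

### 5.2 Edit Distance

We use a marker encoding in the spirit of alignment gadgets [BK15]. Each block consists of the *marker* $1^{2\gamma+2}$ followed by a *payload*.

- The payload of a symbol $s$ is $0^s\,1\,0^{\gamma+1-s}$.
- The payload of a set is $0e_10e_2\cdots0e_\gamma0$, where $e_s$ is $1$ if $s$ belongs to the set and is empty otherwise.

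Both payloads contain $\gamma+1$ zeros. So the first is a subsequence of the second exactly when the symbol belongs to the set.

Let $\widehat a$ and $\widehat b$ be the concatenated blocks of $a$ and $b$. Their lengths do not depend on $a$ or $b$. We have $r:=|\widehat b|-|\widehat a|\ge0$ and $|\widehat b|\le5\gamma N$. Changing one symbol of $a$ changes two bits of $\widehat a$.

**Lemma 5.2.** *Let $N\ge10$. With probability at least $0.99$ in each case, $D_{\rm edit}(\widehat a,\widehat b)\le r+0.02N$ in the planted experiment and $D_{\rm edit}(\widehat a,\widehat b)>r+0.1N$ in the null experiment.*

*Proof.* In the planted experiment, the defect is at most $0.01$ with probability at least $0.99$. Deleting at most $0.01N$ ones then makes $\widehat a$ a subsequence of $\widehat b$. This gives the first bound.

Now suppose $D_{\rm edit}(\widehat a,\widehat b)\le r+0.1N$. Then $\mathrm{LCS}(\widehat a,\widehat b)\ge|\widehat a|-0.1N$. So in some common subsequence, at least $0.9N$ blocks of $\widehat a$ are matched completely. Call them intact.

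The image of the marker of an intact block $i$ spans an interval longer than any payload. This interval meets a marker of $\widehat b$, say number $\pi(i)$. The map $\pi$ is strictly increasing, since a zero lies between any two of these intervals.

For at least $0.8N-1$ indices $i$, both $i$ and $i+1$ are intact. At most $N'-0.9N\le0.2N$ of them have $\pi(i+1)>\pi(i)+1$. For each of the others, payload $i$ is matched between a position of marker $\pi(i)$ and a position of the next marker. It begins and ends with a zero, so it is matched inside payload $\pi(i)$.

Thus $a_i\in b_{\pi(i)}$ for at least $N/2$ indices. In the null experiment, such an increasing matching exists with probability at most $2^{N+N'}\rho^{N/2}\le0.01$. ∎

To equalize the lengths, we use a string with no long self-matching, as in [HS17].

**Lemma 5.3.** *There is a fixed binary string $z$ of length $100|\widehat b|$ such that, for all $a$ and $b$,*
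$$D_{\rm edit}(\widehat az0^r,\widehat bz)=D_{\rm edit}(\widehat a,\widehat b)+r.$$

*Proof.* Consider an increasing matching of $\lceil0.97|z|\rceil$ positions of $z$ to positions of $z$, with no fixed point. Its edges form disjoint paths. For uniform $z$, it therefore joins equal bits with probability at most $2^{-0.97|z|}$. There are at most $2^{0.4|z|}$ such matchings. Fix $z$ for which none joins only equal bits.

The upper bound in the lemma is immediate, and it is at most $2|\widehat b|$. An optimal alignment therefore matches at least $|z|-3|\widehat b|=0.97|z|$ bits between the two copies of $z$. Some position is matched to itself. Cut the alignment there. Removing a common prefix or suffix preserves edit distance, so the two parts cost at least $D_{\rm edit}(\widehat a,\widehat b)$ and $r$. ∎

*Proof of Theorem 1.1.* Take $d_0=\max(d_*,\lceil2\epsilon\rceil)$, and choose $C$ so that $\Lambda\ge\gamma^3$. Apply Theorem 4.1 with $N_0=k/(505\gamma)$. Then $N\ge10$ and $k/\Lambda<0.04N$.

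The strings $\widehat az0^r$ and $\widehat bz$ have a common length of at most $k$. Append zeros to obtain $A,B\in\{0,1\}^n$. This preserves their edit distance, which is at most $k$.

The string $A$ depends only on $a$, and $B$ depends only on $b$. As a function of $a$, the release is $(2\epsilon,\delta')$-DP with $\delta'=(1+e^\epsilon)\delta\le\gamma\delta$. Since $N\gamma^3\delta\le N/k\le0.01$, Lemma 5.1 applies.

Suppose the data structure had the stated accuracy. Query it at $B$, and accept if the estimate is at most $2r+0.06N$. By Lemmas 5.2 and 5.3, this test accepts with probability at least $0.66$ in the planted experiment and at most $0.34$ in the null experiment. This contradicts Lemma 5.1. ∎

### 5.3 Longest Common Subsequence

*Proof of Theorem 1.2.* Choose the largest $d_0$ with $\gamma\le|\Sigma|-2$. For large $C$ we have $d_0\ge\max(d_*,\epsilon)$. For small $c$ we have $|\Sigma|^c\le1/(50\sqrt\rho)$.

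Apply Theorem 4.1 with $N_0=n/\gamma$. Let $A$ be $a$, and let $B$ list the elements of $b_1,b_2,\dots$ in turn. Pad them to length $n$ with two different unused symbols. Since $N\gamma^2\delta\le1/\gamma$, Lemma 5.1 applies.

In the planted experiment, $\mathrm{LCS}(A,B)\ge0.99N$ with probability at least $0.99$. In the null experiment, a common subsequence of length $t\le N$ specifies $t$ positions of $a$ and a nondecreasing sequence of $t$ set indices. It exists with probability at most
$$\binom Nt\binom{N'+t}t\rho^t\le(16\rho N^2/t^2)^t.$$
So $\mathrm{LCS}(A,B)\le40\sqrt\rho N$ with probability at least $0.99$.

The allowed additive error is at most $2N/\gamma\le\sqrt\rho N$. An accurate estimate is therefore at least $48\sqrt\rho N$ in the first case and at most $41\sqrt\rho N$ in the second. Thresholding contradicts Lemma 5.1 as before. ∎

## 6 Conclusion

We have shown that releasing edit distance with a constant privacy budget requires error $\Omega(k)$, provided $k$ is large and $\delta$ is a sufficiently small multiple of $1/k$. The same construction excludes any given constant factor for LCS over a sufficiently large constant alphabet. Our proof concerns non-interactive release. It does not cover interactive protocols that protect both strings, and it does not identify the best constant in the exponent of $k/e^{O(1+\epsilon)}$.

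## References

- [AGM03] N. Alon, O. Goldreich, Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Inf. Process. Lett.*, 2003.
- [AKO10] A. Andoni, R. Krauthgamer, K. Onak. Polylogarithmic approximation for edit distance and the asymmetric query complexity. *FOCS*, 2010.
- [BK15] K. Bringmann, M. Künnemann. Quadratic conditional lower bounds for string problems and dynamic time warping. *FOCS*, 2015.
- [BPP98] I. Benjamini, R. Pemantle, Y. Peres. Unpredictable paths and percolation. *Ann. Probab.*, 1998.
- [CGKM21] L. Chen, B. Ghazi, R. Kumar, P. Manurangsi. On distributed differential privacy and counting distinct elements. *ITCS*, 2021.
- [CT80] M. Crandall, L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. AMS*, 1980.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
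- [HJ74] J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. *Studia Math.*, 1974.
- [HLL+24] J. Y.-C. Hu, E. Liu, H. Liu, Z. Song, L. Zhang. On differentially private string distances. arXiv, November 2024.
- [HRW13] R. Hall, A. Rinaldo, L. Wasserman. Differential privacy for functions and functional data. *JMLR*, 2013.
- [HS17] B. Haeupler, A. Shahrasbi. Synchronization strings: codes for insertions and deletions approaching the Singleton bound. *STOC*, 2017.
- [JR13] M. Jha, S. Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM J. Comput.*, 2013.
- [KKMM13] K. Kenthapadi, A. Korolova, I. Mironov, N. Mishra. Privacy via the Johnson–Lindenstrauss transform. *J. Privacy and Confidentiality*, 2013.
- [MMP+10] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.
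- [MR26] X. Mao, A. Rubinstein. Approximation schemes for edit distance and LCS in quasi-strongly subquadratic time. arXiv:2603.29702.
- [Ope26] OpenAI. An almost-linear approximation scheme for edit distance. Preprint, github.com/openai/math, 2026.
- [PG99] V. de la Peña, E. Giné. *Decoupling: From Dependence to Independence.* Springer, 1999.
- [Rio09] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 2009.
- [RX16] É. Ricard, Q. Xu. A noncommutative martingale convexity inequality. *Ann. Probab.*, 2016.
- [Sta21] N. M. Stausholm. Improved differentially private Euclidean distance approximation. *PODS*, 2021.
- [Ste23] T. A. Steiner. Differentially private approximate pattern matching. arXiv:2311.07415.

## A Proofs for Operations on Expansions

We begin with two facts. First, every kernel $G\succeq0$ satisfies
$$\mathbb E_a|G(a,a')|\le\big(\|G\|_2\,G(a',a')\big)^{1/2}.\tag{A.1}$$
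To see this, write $G(a,a')=\langle\Phi(a),\Phi(a')\rangle$. The matrix $\mathbb E[\Phi\Phi^\top]$ has Frobenius norm $\|G\|_2$. Hence $\mathbb E_aG(a,a')^2\le\|G\|_2\,G(a',a')$.

Second, for a kernel $g$,
$$0\le g\le1/D\ \text{ and }\ \max_{a'}\mathbb E_ag\le D^{-9}\quad\Longrightarrow\quad g\text{ is a piece of height }1/D.\tag{A.2}$$
Indeed, take $u=g$. Since $Wu\le1$, we have $\tau(u)\le2WD^{-9}\le D^{-7}$.

### A.1 Proof of Lemma 4.6

For part 1, take $G=K_\Delta$. Then $\|G\|_2\le\|\Delta\|_2^2\le D^{-30}$. By (A.1) and (A.2), $|G|\mathbf 1_{X\times X}$ is a piece. Markov's inequality also gives $\Pr[a\notin X]\le D^{-29}$.

For part 2, apply part 1 to $D^{6\sigma}\Delta$ with degree $10d$. The cost is $D^{-6\sigma}D^{10\theta}\le D^{-\sigma}$. ∎

### A.2 Proof of Lemma 4.7

It suffices to treat atoms. Let $\lambda=w/w_1$, and divide the product by $\sqrt\lambda$. As a witness, use $1/\lambda$ times the tensor product of the witnesses and of the Gram kernels of the multipliers. The norm and diagonal bounds multiply. The Gram kernel of a multiplier has $L_2$ norm at most $1$, and is bounded by $1$ on its set.

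It remains to check products of pieces $g_r\sqsubseteq_\theta u_r$. We have $\lambda^{-1}\prod_rg_r\sqsubseteq_\theta u$, where $u=\lambda^{-1}\prod_ru_r$. Since each $u_r\le1$, convexity gives
$$e^{Wu}-1\le(e^{W_1u_1}-1)\prod_{r\ge2}u_r\le\prod_r(e^{W_ru_r}-1).$$
Thus $\tau(u)\le\prod_r\tau(u_r)$. So $\lambda^{-1}\prod_rg_r$ is a piece whose height is the product of the heights. ∎

### A.3 Proof of Lemma 4.8

We first control exponential moments of sums of kernels. The tail bound below uses a stopping argument in the style of [HJ74].

**Lemma A.1.** *Let $v\ge0$ be a kernel with $\mathbb E_a[e^{v(a,a')}-1]\le\beta$ for all $a'$, where $0<\beta\le1/(4L_0^2)$. For a tuple $\mathbf a'$ of length at most $L_0$, put*
$$\kappa_v(\mathbf a')=\inf\Big\{t>0:\ \mathbb E_a\Big[\exp\Big(\tfrac1t\sum_iv(a,a_i')\Big)-1\Big]\le4L_0\beta\Big\}.$$

1. *Removing entries does not increase $\kappa_v$. Changing one entry changes it by at most $1$.*
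2. *For a uniform tuple and an integer $r\ge1$, $\Pr[\kappa_v>2r]\le2^{-r}$.*
3. *If $t>0$, $t\ge\kappa_v(\mathbf a')$ and $L\le L_0$, then*
$$\mathbb E_{\mathbf a\in\Omega^L}\Big[\exp\Big(\tfrac1t\sum_{i,i'}v(a_i,a'_{i'})\Big)-1\Big]\le8LL_0\beta.$$

*Proof.* The quantity $\kappa_v$ is an Orlicz norm of a sum of nonnegative functions, each of norm at most $1$. This gives part 1.

By symmetry of $v$, the expectation in the definition at $t=1$ has mean at most $(1+\beta)^{L_0}-1\le2L_0\beta$. Hence $\Pr[\kappa_v>1]\le1/2$.

Now scan the tuple, closing a run as soon as its norm exceeds $1$. A closed run has norm at most $2$. Given the earlier runs, another run closes with probability at most $1/2$. If fewer than $r$ runs close, then $\kappa_v\le2r-1$. This gives part 2.

For part 3, independence bounds the expectation by $(1+4L_0\beta)^L-1\le8LL_0\beta$. ∎

**Reduction to one atom.** Let $\Delta$ be a centered $(d,\theta,X)$-atom. We define good tuples with failure probability at most $D^{-3}$. We then show that, whenever $|P_{ij}|\le1/\sqrt{LL'}$, the function $\Delta_P/d^4$ is a centered $(d,\theta-1/d,X')$-atom.

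Lemma 4.8 follows by applying this to each atom at its own degree $d'\ge d$ and intersecting the good families. Indeed, $\sum_{d'\ge d}2^{-3d'}\le D^{-2}$ and $d'^4\,2^{-6d'/d}\le d^4$.

**Good tuples.** Let $G$ be the witness. On $X\times X$ we have $|G|\le\sum_h\mu_hg_h$, a convex combination of pieces $g_h\sqsubseteq_\theta u_h$ of height $h$. We apply Lemma A.1 to two kernels for each $h$:

- $v=Wu_h$, with $\beta=D^{-10}h^{-3}\le D^{-7}$;
- $v=g_h/h$, with $\beta=2D^{-6}$. This is valid since $v\le1$ and $\mathbb E_ag_h\le\mathbb E_au_h\le D^{-7}$.

Call a tuple over $X$ *good* if $\sum_{i\ne i'}|G(a_i,a_{i'})|\le1$ and $\kappa_v\le d^2$ for all these kernels. Subtuples of good tuples are good. The two conditions fail with probability at most
$$L_0^2D^{-30}+(4d+2)2^{-\lfloor d^2/2\rfloor}\le D^{-3}.$$

**Norm bounds.** Lemma 3.1 gives $\|\Delta_P\|_p\le pD^\sigma$. Put
$$G_P(\mathbf a,\mathbf a')=\sum_{i,i'}(PP^\top)_{ii'}\,G(a_i,a'_{i'}).$$
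This kernel is centered, and $G_P\succeq K_{\Delta_P}$. Its summands are orthogonal and $|(PP^\top)_{ii'}|\le1/L$, so $\|G_P\|_2\le D^{-30}$. On pairs of good tuples,
$$|G_P|\le D+1\qquad\text{and}\qquad|G_P|\le\sum_h\mu_h\bar g_h,$$
where $\bar g=\frac1L\sum_{i,i'}g(a_i,a'_{i'})$. It remains to bound $|G_P|$ by pieces.

**A smooth cutoff.** Fix $h$ and drop it from the subscripts. The new window has $W'=LW$. Define
$$\chi(\mathbf a)=\frac{d^2}{\max(d^2,\kappa_{Wu}(\mathbf a))},\qquad g'=\chi(\mathbf a)\chi(\mathbf a')\,\bar g,\qquad u'=d^{-2}\chi(\mathbf a)\chi(\mathbf a')\,\bar u.$$
By Lemma A.1(1), $\chi$ is $d^{-2}$-smooth. It equals $1$ on good tuples. Absorbing $\chi$ into the test function gives $g'\sqsubseteq_{\theta-d^{-2}}d^2u'$. By Lemma A.1(3) and $L_0\le L^2$,
$$\tau(u')\le8L^3D^{-10}h^{-3}\le1.$$

**Small values lose height.** Let $g^{\rm lo}=\min(d^{-7}g',h/L)$, and let $h'$ be the power of two in $[h/L,2h/L)$. Then $g^{\rm lo}\sqsubseteq_{\theta-1/d}d^{-5}u'$, and
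$$\tau(d^{-5}u')\le64d^{-5}D^{-10}h'^{-3}.$$
So either $g^{\rm lo}$ is a piece of height $h'$, or $h'<1/D$ and hence $g^{\rm lo}\le1/D$.

**Large values are very rare.** Let $\mathcal E$ be the set of pairs of good tuples with $\bar g>d^7h/L$. Apply Lemma A.1(3) to $g/h$ with $t=d^2$. For every $\mathbf a'$, Markov's inequality gives
$$\Pr_{\mathbf a}[(\mathbf a,\mathbf a')\in\mathcal E]\le3e^{-d^5}.$$
Let $\psi=\exp(-\mathrm{dist}(\cdot,\mathcal E)/(2d))$, where the distance is Hamming distance on $\Gamma^{2Lw}$. If $\mathcal E$ is empty, let $\psi=0$. The kernel $\psi$ is $1/(2d)$-smooth in $\mathbf a$.

A ball of radius $d^3$ in $\Gamma^{Lw}$ has at most $e^{100d^4}$ points. Therefore, for every $\mathbf a'$,
$$\mathbb E_{\mathbf a}\psi^2\le e^{-d^2}+3e^{200d^4-d^5}\le2e^{-d^2}.$$
Put $u''=\psi u'/2$ and $g^{\rm hi}=d^{-7}\bar g\,\mathbf 1_{\mathcal E}$. Since $g^{\rm hi}\le d^{-7}\psi g'$, we have $g^{\rm hi}\sqsubseteq_{\theta-1/d}u''$. By convexity and Cauchy–Schwarz,
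$$\tau(u'')\le\max_{\mathbf a'}\mathbb E_{\mathbf a}\big[\psi\,e^{W'u'/2}\big]\le2e^{-d^2/2}\le D^{-13}.$$

**Combining the parts.** On good pairs, $d^{-7}\bar g_h\le g_h^{\rm lo}+g_h^{\rm hi}$. Hence on good pairs,
$$\frac{|G_P|}{d^7}\le\min\Big(|G_P|\mathbf 1_{X'\times X'},\frac1D\Big)+\sum_{h:\,h'\ge1/D}\mu_hg_h^{\rm lo}+\min\Big(D,\sum_h\mu_hg_h^{\rm hi}\Big).$$
The first term is a piece by (A.1) and (A.2). The second is a combination of pieces with total weight at most $1$. The third is a piece of height $D$, by convexity of $\tau$. Since $d\ge3$, the kernel $G_P/d^8$ is a witness for $\Delta_P/d^4$. ∎

## B Construction of the Correction

In this section we prove Lemma 4.10. Define
$$\omega_{ij}=-P_{ij}H(a_i,b_j),\qquad f_j=\sum_i\omega_{ij},\qquad t_0=\lceil M^{0.02}\rceil,$$
and
$$Q=\sum_{U\subseteq[M],\ |U|\le t_0}\ \prod_{j\in U}f_j .$$
Thus $Q$ is a truncation of $\prod_j(1+f_j)$, and its first-order term is $-H_P$.

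Let $Y$ be the set of tuples $\mathbf a$ that satisfy four conditions:

1. $\mathbf a$ is good in the sense of Lemma 4.8, applied to $H$ with $L_0=M$;
2. $\sum_{i\ne i'}K_H(a_i,a_{i'})^2\le1$;
3. $V:=\sum_j\|f_j(\mathbf a,\cdot)\|_p^2\le M^{0.01}$;
4. $V':=\sum_j\|(1+f_j(\mathbf a,\cdot))_-\|_p\le e^{-\sqrt M}$.

The first condition fails with probability at most $(M+1)D^{-2}$. For the second, $K_H$ is dominated in the semidefinite order by a convex combination of witnesses, so $\|K_H\|_2\le D^{-30}$. For the third, Lemma 3.1 gives $\mathbb EV\le p(RT)^2\le pM^{0.004}$.

For the fourth, fix $b_j$. Then $f_j$ is a sum of $M$ independent mean-zero terms bounded by $RT/M$. Hoeffding's inequality gives $\Pr[f_j<-1]\le e^{-M^{0.9}}$, so $\mathbb EV'\le MRTe^{-M^{0.9}/p}$. By Markov's inequality, $Y$ has measure at least $1-d^{-2}$.

### B.1 Positivity Guarantee

Fix $\mathbf a\in Y$. The $f_j$ are then independent with mean zero. A negative product has a negative factor, so
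$$\Big\|\Big(\prod_j(1+f_j)\Big)_-\Big\|_p\le V'\prod_j\big(1+p\|f_j\|_p^2\big)^{1/2}\le V'e^{pV/2}.$$
By Lemma 3.1,
$$\Big\|Q-\prod_j(1+f_j)\Big\|_p^2\le\sum_{t>t_0}\frac{(pV)^t}{t!}\le e^{-t_0}.$$
Together these give $\|\mathbf 1_YQ_-\|_p\le e^{-M^{0.01}}$.

### B.2 Expansion Guarantee

**Decoupling.** Expand $Q-1$ into monomials in the $\omega_{ij}$. Group them by the number $s\le t_0$ of distinct row indices $i$. We separate the rows by a random partition, a standard decoupling device [PG99].

Let $L=\lfloor M/s\rfloor\ge\sqrt M$. Choose uniformly random disjoint sets $I_1,\dots,I_s\subseteq[M]$ of size $L$. Independently, assign each column to a uniformly random class among $C_1,\dots,C_s$. For $c\in[s]$ and $r\ge1$, put
$$\Psi_{c,r}=\sum_{i\in I_c}\ \sum_{U\subseteq C_c,\ |U|=r}\ \prod_{j\in U}s\,\omega_{ij}.$$
The sum of the monomials with exactly $s$ rows equals
$$\binom Ms L^{-s}\ \mathbb E_{I,C}\sum_{\substack{r_1,\dots,r_s\ge1\\r_1+\dots+r_s\le t_0}}\ \prod_{c=1}^s\Psi_{c,r_c}.\tag{B.1}$$
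Indeed, the rows of a given monomial fall into distinct sets $I_c$ with probability $L^s/\binom Ms$. Each of its columns then falls into the required class with probability $1/s$.

The prefactor in (B.1) is at most $(2e)^s$, and the factors use disjoint subwindows. Fix a partition and let $\xi_c=s|C_c|/M$, so that $\sum_c\xi_c=s$. We split $\Psi_{c,2}$ into its mean over $\mathbf a$ and the remainder. This leaves three kinds of factors.

**Linear factors.** By Lemma 4.8, $\Psi_{c,1}$ has an expansion with degrees at least $d$ and cost $2d^4Rx\sqrt{\xi_c}$. It is valid on subtuples of $Y$, because these are good.

**Mean factors.** We have
$$\mathbb E_{\mathbf a}\Psi_{c,2}=\sum_{j<j'\in C_c}\pi_{jj'}\,\mathbb E_a[H(a,b_j)H(a,b_{j'})],$$
where $|\pi_{jj'}|\le sR^2/M$. Hence $(\sum\pi_{jj'}^2)^{1/2}\le R^2\xi_c$.

Expand both copies of $H$. For atoms $\Delta',\Delta''$ of degrees $d',d''$, the function $m(b,b')=\mathbb E_a[\Delta'(a,b)\Delta''(a,b')]$ has mean zero in each variable. It satisfies
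$$\|m\|_p\le2^{\sigma(d'+d'')},\qquad\|m\|_2^2=\mathbb E[K_{\Delta'}K_{\Delta''}]\le2^{-30(d'+d'')}.$$
By Lemmas 3.1 and 4.6(1), the mean factor has an expansion with degrees at least $2d$ and cost $pR^2\xi_c(2x)^2$. It is valid for all $\mathbf a$, since its atoms do not depend on $\mathbf a$.

**Small factors.** Put $\zeta=M^{-0.47}$, so that $sRT/M\le\zeta/\sqrt M$. For every $\mathbf a$ and $i$, Lemma 3.1 bounds the $L_p$ norm of the inner sum in $\Psi_{c,r}$ by $(\sqrt p\,\zeta)^r$. Hence
$$\sum_{r\ge3}\max_{\mathbf a}\|\Psi_{c,r}(\mathbf a,\cdot)\|_p=O(M\zeta^3)=O(M^{-0.41}).$$
Applying Lemma 3.1 in the variables $a_i$ gives
$$\|\Psi_{c,2}-\mathbb E_{\mathbf a}\Psi_{c,2}\|_p=O(\sqrt M\zeta^2)=O(M^{-0.44}).$$
For $\mathbf a\in Y$, orthogonality in the columns and condition 2 give
$$\|\Psi_{c,2}(\mathbf a,\cdot)\|_2^2\le M^2(sR/M)^4\sum_{i,i'}K_H(a_i,a_{i'})^2\le\zeta^4(M+1).$$
Similarly, $\|\mathbb E_{\mathbf a}\Psi_{c,2}\|_2^2\le\zeta^4M^2\|K_H\|_2^2\le\zeta^4$.

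So the functions $\Psi_{c,2}-\mathbb E_{\mathbf a}\Psi_{c,2}$ and $\Psi_{c,r}$ for $r\ge3$ are scalar multiples of multipliers on the subtuples of $Y$. The scalars sum to at most $M^{-0.4}$.

**Collecting the terms.** For each $c$, the costs and scalars of the three kinds sum to at most $2R^2x(1+\xi_c)$. Also, $\prod_c(1+\xi_c)\le2^s$.

Let $J$ collect the products in (B.1) that contain a mean factor or at least two linear factors. By Lemma 4.7, $J$ has a $(2d,\theta-6/d,Y)$-expansion of cost
$$\sum_{s\ge1}(2e)^s\sqrt{2s}\;2^s(2R^2x)^s\le100R^2x.$$

The linear factor with $s=1$ is exactly $-H_P$. Let $S$ collect all remaining products. Each has at least one small factor, at most one linear factor, and no mean factor. Lemma 3.1 gives $\|\Psi_{c,1}\|_p\le psRT\le M^{0.03}$. By independence of the factors,
$$\|S\|_p\le\sum_{s\ge1}(2e)^sM^{-0.4s}+\sum_{s\ge2}(2e)^ss\,M^{0.03-0.4(s-1)}\le M^{-1/4}.$$
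This proves Lemma 4.10. ∎

## C Approximate Privacy

We prove Lemma 3.4 by repairing one coordinate at a time, as in Lipschitz testing [JR13].

For $v\in[0,\infty)^\Gamma$, clip every entry to the interval $[t,e^\lambda t]$. The resulting change in the sum is continuous and nondecreasing in $t$, and nonincreasing in $v$. Let $t(v)\ge0$ be the least value at which the sum is unchanged, and let $\mathcal Cv$ be the clipped vector.

Then $t(v)$ is nondecreasing in $v$. So $\mathcal C$ preserves order and sums, and it is positively homogeneous. As in [CT80], these properties give
$$\sum_s(\mathcal Cv-\mathcal Cv')_{s,+}\le\sum_s\big(\mathcal C\max(v,v')-\mathcal Cv'\big)_s=\sum_s(v_s-v'_s)_+.\tag{C.1}$$
If $\mathcal Cv\ne v$, then $\min v<t(v)$ and $e^\lambda t(v)<\max v$. Hence no entry moves by more than $(\max v-e^\lambda\min v)_+$.

Write $a^{i\to s}$ for $a$ with its $i$-th symbol replaced by $s$, and let
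$$V_i(f)=\sum_{s,s'\in\Gamma}\mathbb E_a\big(f(a^{i\to s})-e^\lambda f(a^{i\to s'})\big)_+.$$
Apply $\mathcal C$ to every line in direction $i$. This preserves $\mathbb Ef$, makes $V_i$ zero, and moves $f$ by at most $V_i(f)$ in $L_1$. By (C.1) and homogeneity, it increases no other $V_{i'}$.

After all $N$ directions, $f_o$ has become a $\lambda$-smooth function $\phi_o$ with $\|f_o-\phi_o\|_1\le\sum_iV_i(f_o)$. Privacy gives $\sum_oV_i(f_o)\le|\Gamma|^2\delta$ for each $i$, and the lemma follows. ∎
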